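# BOX-NET: SOLVING RANDOM ABSOLUTE VALUE EQUATIONS EXACTLY BEYOND THE STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for the absolute value equation (AVE) $Ax-|x|=b$ are usually analyzed under the condition $\|A^{-1}\|<1$ and tested on random matrices with a planted solution. Learned solvers pass such tests even when the condition fails. We prove that planted instances with randomly oriented singular vectors can be solved *exactly*, in polynomial time, under a much weaker condition: the normalized trace of $(A^\top A+\alpha I)^{-1}$ stays below one, for a small constant $\alpha>0$. A positive fraction of the singular values may be arbitrary, even zero. For Gaussian matrices, the required size of $\|A\|$ drops from order $n$ to a constant, a regime in which the planted solution is unstable for relaxed fixed-point iteration. Our solver, Box-Net, uses a box that fits the solution tightly. For the usual benchmark distributions, this box can be learned from one solved example. We also prove that the box cannot be dispensed with. On a matrix ensemble where Box-Net recovers uniformly distributed solutions exactly, every predictor misses a positive fraction of the signs of a Gaussian solution.

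## 1 INTRODUCTION

The AVE is equivalent to the linear complementarity problem, and deciding its solvability is NP-hard (Mangasarian, 2007a). The standard tractable classes are $\|A^{-1}\|<1$ (Mangasarian & Meyer, 2006) and $\rho(|A^{-1}|)<1$; see Hladík et al. (2024). Both force a unique solution for every right-hand side. Numerical studies go further. Following Mangasarian (2007b), they draw a matrix $A$ and a vector $x^*$ at random, set $b=Ax^*-|x^*|$, and count how often a solver succeeds.

Anonymous (2027) unroll the modified fixed-point iteration (MFPI) of Yu et al. (2022) into a network, MFPI-Net. The network predicts the signs of $x^*$, and a linear solve then gives the solution. Their experiments succeed with singular values spread over $[0.8,2]$, and they leave a rigorous theory of such behavior open. The underlying question is when the signs of a planted solution can be found efficiently, and what a solver has to learn in order to find them.

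On a random matrix, the stability of fixed-point iteration is governed by $\frac1n\|A^{-1}\|_F^2$, with a threshold at one (Appendix A). Past this threshold the Jacobian $A-\operatorname{diag}(\operatorname{sgn}x^*)$ is typically almost singular. A small residual then need not indicate a nearby solution, which makes exact solving much harder than approximate solving.

We cross this threshold by comparing two counts. At accuracy $\delta$ per coordinate, the Jacobian leaves only a small multiple of $n\delta$ directions undetermined. If $x^*$ is uniform in a box, about $n\delta$ of its coordinates lie within $\delta$ of a face, and these faces block all the undetermined directions. The comparison holds at every scale down to $\delta\approx\log n/n$, where only $O(\log n)$ signs can still be wrong.

The paper makes the following contributions. Earlier work is reviewed in Appendix A.

- We give a two-stage solver that recovers planted solutions exactly in polynomial time under a regularized trace condition (Theorem 1). To our knowledge, this is the first such guarantee for dense random AVEs beyond the stability threshold.
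- We show that box constraints make the nonconvex complementarity objective behave like a convex one, in a neighborhood of constant relative radius (Theorem 2).
- We prove that sign prediction can be impossible without the box, regardless of computing power (Theorem 3).
- We show that one solved example, or a small fraction of the signs, supplies the box (Corollary 4).

## 2 BOX-NET FOR AVE

### 2.1 PLANTED ABSOLUTE VALUE EQUATIONS

Norms are Euclidean or spectral, and $t_\pm=\max(\pm t,0)$ acts entrywise. We study

$$A=U\Sigma V^\top,\qquad b=Ax^*-|x^*|,\tag{1}$$

where $U,V$ are independent Haar orthogonal matrices and $\Sigma=\operatorname{diag}(s_1,\dots,s_n)\ge0$. The solver also receives a box $\mathcal I=\prod_i[l_i,h_i]$, whose endpoints may be infinite. The objects $\Sigma,x^*,\mathcal I$ are deterministic. Random ones that are independent of $U,V$ are handled by conditioning.

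Our spectral assumption is

$$\frac1n\operatorname{tr}(A^\top A+\alpha I)^{-1}\le1-\gamma.\tag{2}$$

The classical condition bounds the largest eigenvalue of $(A^\top A)^{-1}$. Condition (2) bounds an average, to which a zero singular value contributes only $1/(\alpha n)$.

**Definition 1 (Tight box).** For $\Lambda\ge1$, the box $\mathcal I$ is *$\Lambda$-tight* if $x^*\in\mathcal I$, $\|x^*\|\le\Lambda\sqrt n$, and for all $t\in[\Lambda\log n/n,\,1/\Lambda]$,

$$\#\{i:|x_i^*|\le t\}\le\Lambda nt,\qquad \#\{i:\min(x_i^*-l_i,\,h_i-x_i^*)\le t\}\ge nt/\Lambda.\tag{3}$$

The first inequality holds automatically for $t>1/\Lambda$.

### 2.2 DESIGN OF BOX-NET

**Regularized fixed-point layers.** The first $N$ layers run fixed-point iteration with a ridge inverse, which exists even when $A$ is singular.

**Box layers.** The remaining layers have two channels $z=(u,v)$, which estimate $z^*=(x^*_+,x^*_-)$. They range over

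$$\mathcal Z=\{(u,v):\ l_+\le u\le h_+,\ \ h_-\le v\le l_-\}.$$

Every point of $\mathcal Z$ satisfies $u,v\ge0$ and $u-v\in\mathcal I$. Define

$$r(z)=A(u-v)-(u+v)-b,\qquad f(z)=\langle u,v\rangle+\frac{n^2}{2}\|r(z)\|^2.\tag{4}$$

A box layer takes a gradient step on $f$ and clips the result to $\mathcal Z$. It uses one product with $A$ and one with $A^\top$. For a constant $C_0\ge1$, set

$$L=3n^2(1+\|A\|^2),\qquad \delta_0=C_0\frac{\log n}{n},\qquad \varepsilon=n\delta_0^3.$$

**Algorithm 1: Two-stage Box-Net**

1. Set $x^{(0)}=0$ and $x^{(j+1)}=(A^\top A+\alpha I)^{-1}A^\top(|x^{(j)}|+b)$ for $0\le j<N$.
2. Let $x$ be $x^{(N)}$ clipped to $\mathcal I$, and set $z=(x_+,x_-)$.
3. While $f(z)>2\varepsilon$, replace $z$ by $\operatorname{clip}_{\mathcal Z}(z-\nabla f(z)/L)$.
4. Set $\hat x=u-v$ and predict the signs $\operatorname{sgn}\hat x$, with $\operatorname{sgn}0=1$.
5. *(Second stage.)* For each set $S$ with $\sum_{i\in S}(2\delta_0+|\hat x_i|)\le16\Lambda n\delta_0^2$, flip the predicted signs on $S$ to obtain a diagonal matrix $D$. If $A-D$ is nonsingular and $(A-D)^{-1}b$ solves the AVE, output this vector.

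### 2.3 NETWORK TRAINING

Only the box is learned. Given the solution $x'$ of one independent training instance, we take

$$l_i=-\infty,\qquad h_i=\max_jx'_j+\frac{\log n}{n}.\tag{5}$$

## 3 THEORETICAL ANALYSIS

The proofs are in Appendix B. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the admissible $\Sigma,x^*,\mathcal I$. Running time counts arithmetic operations.

### 3.1 EXACT RECOVERY

**Theorem 1 (Exact recovery in polynomial time).** *For every $\gamma\in(0,1)$ and $\Lambda\ge1$ there are constants $\alpha>0$, $N$ and $C_0$ with the following property. If (2) holds and $\mathcal I$ is $\Lambda$-tight, then with high probability:*

*(a) Algorithm 1 uses at most $3n^5(1+\|A\|^2)$ box layers.*

*(b) At most $O(\log n)$ predicted signs are wrong. The second stage solves $n^{O(1)}$ linear systems, and its output contains $x^*$.*

*(c) If $\min_i|x_i^*|\ge(\log n)^3/n$, every predicted sign is correct, and one linear solve returns $x^*$.*

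*The implied constants depend only on $\gamma$ and $\Lambda$.*

The essential point is that $\alpha$ does not decrease with $n$. For example, take a spectrum with $\frac1n\sum_js_j^{-2}\le1-2\gamma$ and replace any $\lfloor\gamma\alpha n\rfloor$ of its values by arbitrary ones. The theorem still applies, although $\frac1n\|A^{-1}\|_F^2$ may now be arbitrarily large and $A$ may be singular.

### 3.2 THE LANDSCAPE INSIDE THE BOX

Where $r=0$, we have $4f=\|Ax-b\|^2-\|x\|^2$ with $x=u-v$. Thus $f$ has a direction of negative curvature for every singular value below one. The box makes these directions harmless.

**Theorem 2 (One-point convexity).** *Under the assumptions of Theorem 1, there is $\rho=\rho(\gamma,\Lambda)>0$ such that, with high probability, every $z\in\mathcal Z$ with $\|z-z^*\|\le\rho\sqrt n$ and $f(z)>2\varepsilon$ satisfies*

$$\langle\nabla f(z),\,z-z^*\rangle\ge\tfrac23f(z).$$

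The statement is uniform in $z$. Hence the first step of Algorithm 1 may be replaced by any predictor, including a trained MFPI-Net, whose error is at most $\rho\sqrt n/2$.

### 3.3 THE BOX CANNOT BE OMITTED

Let $G_1,G_2$ be independent $n\times n$ matrices with i.i.d. standard Gaussian entries. The AVE with $A=\sigma G_2^{-1}G_1$ is the standard form of the generalized equation $\sigma G_1x-G_2|x|=b'$.

**Theorem 3 (Impossibility of sign prediction).** *Fix any $\sigma>0$. Let $A=\sigma G_2^{-1}G_1$, and let $x^*\sim\mathcal N(0,I)$ be independent of $G_1,G_2$. There is $c>0$ such that, for large $n$,*

$$H(\operatorname{sgn}x^*\mid A,b)\ge cn,$$

*and every predictor that sees $(A,b)$ makes at least $cn$ sign errors in expectation.*

For large $\sigma$, these instances satisfy every hypothesis of Theorem 1 with $\mathcal I=\mathbb R^n$, except the second inequality in (3).

## 4 CONSEQUENCES FOR STANDARD TEST PROBLEMS

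### 4.1 SOLUTION DISTRIBUTIONS

**Corollary 4.** *Let $x^*$ have i.i.d. entries with finite variance and a bounded density. In each of the following cases the box is $\Lambda$-tight with high probability, for a constant $\Lambda$, so that Theorem 1 applies.*

*(a) The support has a finite right endpoint, the density is bounded below just to the left of it, and the box is learned by (5).*

*(b) The density is bounded below near zero, and the signs of the first $\lceil qn\rceil$ entries are given, for a fixed $q>0$. The box consists of these sign constraints.*

Case (a) includes the uniform distribution on $[-1,1]$, used by Mangasarian (2007b), and the distribution $\pm U(4,6)$ of Anonymous (2027). Case (b) includes Gaussian solutions. It shows that a small fraction of the signs is enough to compute all the others.

### 4.2 MATRICES WITH $\|A^{-1}\|\not<1$

**Singular values drawn from $U(0.8,2)$.** Here $\frac1n\sum_js_j^{-2}\to0.625$, so (2) holds with $\gamma=1/3$ for every $\alpha$. For $x_i^*\sim\pm U(4,6)$, Theorem 1(c) gives all the signs. The same is true after a small positive fraction of the singular values is set to zero.

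Anonymous (2027) do not specify the law of their orthogonal factors, and they report that plain fixed-point iteration diverges on this spectrum. With independent Haar factors its first steps contract, so their generator may differ from (1).

**Gaussian matrices.** Let $A$ have i.i.d. $\mathcal N(0,\sigma^2/n)$ entries. It has the form (1). By the quarter-circle law, (2) holds with $\gamma=1/2$ once $\sigma$ exceeds a constant depending on $\Lambda$. In contrast, $\|A^{-1}\|$ is of order $n/\sigma$ (Edelman, 1988), so the classical condition needs $\sigma$ of order $n$.

At constant $\sigma$, the planted solution is linearly unstable for MFPI with every relaxation parameter $\tau>0$. Indeed, with $D=\operatorname{diag}(\operatorname{sgn}x^*)$, the linearized iteration is $(1-\tau)I+\tau A^{-1}D$. The eigenvalues of $DA$ equidistribute in the disk of radius $\sigma$ (Tao & Vu, 2010). So a positive fraction of the eigenvalues of $A^{-1}D$ have real part above one.

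**Gaussian ratios.** The matrix $\sigma G_2^{-1}G_1$ also has the form (1). Its ordered singular values are at least those of $\sigma G_1/\|G_2\|$, so (2) holds for a large constant $\sigma$. On this ensemble, uniform solutions are recovered exactly in polynomial time, while by Theorem 3 Gaussian solutions cannot be recovered.

## 5 DISCUSSION AND FUTURE WORK

Exact sign prediction remains tractable past the stability threshold of fixed-point iteration, and there it depends on the distribution of the solution. The sharp edges of the usual benchmark distributions carry enough information, and a solver can learn them.

The results have limits. We have not determined the largest admissible $\alpha$, and our proof gives a small one. The depth bound is not optimized, and we report no experiments. The proof uses Haar singular vectors, so it does not cover structured matrices such as those arising from linear programs. Finally, Theorem 3 concerns the planted solution. It leaves open whether some other exact solution of those instances can be found efficiently.

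## REFERENCES

Anonymous. MFPI-Net: Learning to solve absolute value equations via MFPI unrolling. Submission to ICLR, 2027.

Z. Bao, L. Erdős, and K. Schnelli. Local single ring theorem on optimal scale. *Ann. Probab.*, 2019.

J. Barbier, M. Dia, N. Macris, and F. Krzakala. The mutual information in random linear estimation. *Allerton Conference*, 2016.

E. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Trans. Inf. Theory*, 2015.

C. Chen and Y. Xia. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

R. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 1989.

D. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 2010.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

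A. Guionnet, M. Krishnapur, and O. Zeitouni. The single ring theorem. *Ann. of Math.*, 2011.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. Pardalos. An overview of absolute value equations: From theory to solution methods and challenges. arXiv:2404.06319, 2024.

O. Mangasarian. Absolute value programming. *Comput. Optim. Appl.*, 2007a.

O. Mangasarian. Absolute value equation solution via concave minimization. *Optim. Lett.*, 2007b.

O. Mangasarian and R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 2006.

O. Mangasarian and B. Recht. Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.*, 2011.

A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

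A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.*, 2016.

G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. *Ann. Probab.*, 2010.

J. Touboul. On the number of equilibria of random recurrent neural networks. arXiv:2612.43803, 2027.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, 2026.

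L. Xiao, W. Zhang, and J. Zhong. A safeguarded projected-gradient framework for complementarity constrained least squares problems. arXiv:2607.20786, 2026.

D. Yu, C. Chen, and D. Han. A modified fixed point iteration method for solving the system of absolute value equations. *Optimization*, 2022.

## A RELATED WORK

### A.1 NUMERICAL METHODS FOR AVE

Recent complexity results for AVEs assume contraction (Chen & Xia, 2026) or monotonicity (Wang & Xia, 2026). Minimizing $\langle u,v\rangle$ over the linear constraints is a classical approach. Its stationary points solve the complementarity problem for all right-hand sides exactly when the matrix is row sufficient (Cottle et al., 1989). Theorem 2 is a local, average-case counterpart that does not need this property. Projected gradient methods for related formulations are studied by Xiao et al. (2026). The pattern of a warm start followed by a one-point convexity inequality is familiar from phase retrieval (Candès et al., 2015).

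### A.2 RANDOM EQUATIONS

Under regularity assumptions, the single ring theorem (Guionnet et al., 2011) identifies the outer radius of the limiting spectrum of $A^{-1}D$ as the limit of $(\frac1n\|A^{-1}\|_F^2)^{1/2}$. This is the stability threshold of the title. For random neural networks, Touboul (2027) computes the exponentially large expected number of fixed points beyond the analogous threshold.

Montanari & Subag (2023; 2024) give algorithms for isotropic Gaussian systems on the sphere. At moderate degree, these need fewer equations than degrees of freedom. Box constraints are known to help in random *linear* systems when a positive fraction of the coordinates lie exactly on the boundary (Donoho & Tanner, 2010; Mangasarian & Recht, 2011). Our system is nonlinear and square, and no coordinate needs to lie on the boundary.

Several tools below are adapted from earlier work.

- Lemma B.2 is a one-sided relative of the local single ring theorem of Bao et al. (2019). It uses a one-column decomposition of a Haar matrix, as they do. We prove it directly because we need scale $\log n/n$ and arbitrary spectra.
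- Lemma B.3 uses weighted sparsity in the sense of Rauhut & Ward (2016).
- Lemma B.4 uses the conditioning argument of message-passing theory (Rangan et al., 2019).
- The interpolation in Theorem 3 follows ideas of Barbier et al. (2016) and Reeves & Pfister (2019).

## B THEORETICAL ANALYSIS

### B.1 PRELIMINARIES

Let $D=\operatorname{diag}(\operatorname{sgn}x^*)$. Replacing $(A,x^*,\mathcal I)$ by $(AD,Dx^*,D\mathcal I)$ preserves $b$, the assumptions and the law of $A$. In the network it only changes signs and exchanges $u_i$ with $v_i$. For Theorems 1 and 2 we may therefore assume

$$x^*\ge0,\qquad z^*=(x^*,0).$$

Put $J=A-I$. For an independent Haar matrix $O$, the matrices $J$ and $OJO^\top$ have the same law. We call this *conjugation invariance*. For $z\in\mathcal Z$ write

$$e=u-v-x^*,\qquad P(z)=\langle v,x^*\rangle+\|v\|^2+n^2\|r\|^2.$$

Direct substitution gives $Je=2v+r$, and also

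$$\tfrac12P+\langle v,e\rangle\le f\le P+\langle v,e\rangle,\qquad \langle\nabla f,z-z^*\rangle=P+\|v\|^2+2\langle v,e\rangle.\tag{B.1}$$

The main task is to bound $\langle v,e\rangle$ by a small multiple of $P$.

**Lemma B.1.** *Let $X\in\mathbb R^{n\times n}$, let $w,w'$ be unit vectors, let $O$ be Haar, and let $t\ge1$. With probability at least $1-Ce^{-t}$,*

$$\Big|\langle w',OXO^\top w\rangle-\frac{\operatorname{tr}X}{n}\langle w',w\rangle\Big|\le C\,\frac{\sqrt t\,\|X\|_F+t\|X\|}{n},$$

*where $C$ is an absolute constant.*

*Proof.* We may assume that $\operatorname{tr}X=0$, and that $w'=w$ or $w'\perp w$. We may also assume $t\le cn$ for a small constant $c$, since otherwise the bound is trivial. Realize $O^\top w$ and $O^\top w'$ by Gram–Schmidt from independent standard Gaussian vectors $g,g'$. Outside an event of probability $Ce^{-cn}$, both normalizing lengths exceed $\sqrt n/2$ and $|\langle g,g'\rangle|\le\|g\|^2$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) bounds $|g^\top Xg|$ and $|g'^\top Xg|$ by $C(\sqrt t\|X\|_F+t\|X\|)$, with probability at least $1-4e^{-t}$. □

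### B.2 SMALL SINGULAR VALUES OF THE JACOBIAN

For $\eta>0$ define

$$m=\frac\eta n\operatorname{tr}(J^\top J+\eta^2)^{-1},\qquad a=-\frac1n\operatorname{tr}\big[(J^\top J+\eta^2)^{-1}J^\top\big].$$

**Lemma B.2.** *Let $0<\theta\le1/4$, and suppose (2) holds with $\alpha\le\min(\theta^2,\gamma/2)$. There is $C_1=C_1(\gamma,\theta)$ such that, with high probability,*

$$m\le2\theta\quad\text{and}\quad|a|\le2\theta\qquad\text{for all }\eta\in[C_1\log n/n,\ \gamma\theta/20].$$

*Proof.* For a square matrix $X$ put

$$K(X)=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad G(X)=(\eta+K(X))^{-1}.$$

Then

$$G(X)=\begin{pmatrix}\eta(XX^\top+\eta^2)^{-1}&-X(X^\top X+\eta^2)^{-1}\\X^\top(XX^\top+\eta^2)^{-1}&\eta(X^\top X+\eta^2)^{-1}\end{pmatrix}.$$

Let $\bar G(X)$ be the $2\times2$ matrix of normalized traces of the four blocks. Let $G(X)[w]$ be the $2\times2$ matrix of their quadratic forms at $w$. With $\mathsf i=K(1)$, we have $\mathsf i^2=-I$ and $\bar G(J)=m+a\mathsf i$.

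We have $\|G(X)\|\le1/\eta$ and $\|G(X)\|_F^2=\operatorname{tr}G(X)/\eta$. A change of bounded rank in $X$ is a change of bounded rank in $G(X)$, so it changes $\bar G(X)$ by $O(1/(n\eta))$.

Fix $\kappa>0$, sufficiently small in terms of $\gamma$ and $\theta$, and let $C_1=5/\kappa^2$. Take a grid of mesh at most $\kappa/n^2$ in $[C_1\log n/n,\,4]$ that has $O(n^2)$ points and contains both endpoints. Since $\|\partial_\eta G\|\le n^2$, the quantities $m$ and $a$ vary by at most $\kappa$ between neighboring grid points.

For fixed $X$ and a uniformly random unit vector $w$, Lemma B.1 with $t=\kappa^2n\eta$ gives

$$G(X)[w]=\bar G(X)+O\big(\kappa(1+\|\bar G(X)\|)^{1/2}\big),\tag{B.2}$$

except with probability $O(n^{-5})$. We use (B.2) $O(n)$ times at each grid point. With high probability all these uses are valid together.

*Step 1: a relation between $m$ and $a$.* Let $\mathbf e_j$ denote the coordinate vectors, and let $F=I-2\mathbf e_1\mathbf e_1^\top$. Set $g=G(J)[\mathbf e_1]$ and $g'=G(A-F)[\mathbf e_1]$. The resolvent identity gives

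$$g-g'=2g\,\mathsf i\,g'.$$

By conjugation invariance, (B.2) applies to $g$ and approximates it by $m+a\mathsf i$. The matrix $AF-I$ has the law of $J$ and differs from $J$ in rank at most one. Hence $G(AF-I)[\mathbf e_1]$ has the same approximation. Since $A-F=(AF-I)F$, passing to $g'$ reverses the signs of the off-diagonal entries, so $g'$ is approximated by $m-a\mathsf i$.

Writing $\nu^2=m^2+a^2$, we obtain $|\nu^2-a|\le C\kappa(1+\nu)^{3/2}$. For small $\kappa$ this forces $\nu\le2$. Therefore

$$m^2+a^2=a+O(\kappa).\tag{B.3}$$

*Step 2: an upper bound when $m\ge\theta$.* From now on the constants in $O(\cdot)$ may depend on $\theta$. Suppose $m\ge\theta$, and put

$$\tau=(m^2+a^2)/m\in[\theta,4/\theta],\qquad \omega=\eta+\tau.$$

By (B.3),

$$(m+a\mathsf i)^{-1}=\frac1\tau-\mathsf i+O(\kappa),\qquad m=\frac{\tau}{1+\tau^2}+O(\kappa),\qquad a=\frac{\tau^2}{1+\tau^2}+O(\kappa).\tag{B.4}$$

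Let $O=U^\top V$, so that $U^\top JU=\Sigma O^\top-I$. Fix $j$. Write $O\mathbf e_j=\cos\vartheta\,\mathbf e_j+\sin\vartheta\,w$, where $\sin\vartheta\ge0$ and $w\perp\mathbf e_j$ is a unit vector. Let $Q$ be the rotation of the plane spanned by $\mathbf e_j,w$ that sends $\mathbf e_j$ to $O\mathbf e_j$.

Then $\tilde O=Q^\top O$ fixes $\mathbf e_j$. The vector $w$ is uniform on the unit sphere of $\mathbf e_j^\perp$ and is independent of $\tilde O$. With high probability, $|\cos\vartheta|\le\kappa$ for every $j$.

Consider

$$\tilde X=\Sigma\tilde O^\top-I=(s_j-1)\oplus\hat X,\qquad X=(\Sigma-O)\tilde O^\top=\tilde X-(Q-I).$$

The matrix $\tilde X$ differs from $U^\top JU$ in rank at most two. By (B.2), $\hat g:=G(\hat X)[w]$ equals $m+a\mathsf i+O(\kappa)$.

The perturbation $K(Q-I)$ is supported on the four-dimensional space spanned by the two copies of $\mathbf e_j$ and the two copies of $w$. Denote compression to this space by a subscript $c$, and group the coordinates in that order. The Schur complement formula and (B.4) give

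$$\big(G(X)_c\big)^{-1}=\begin{pmatrix}\eta+(s_j-1)\mathsf i&0\\0&\hat g^{-1}\end{pmatrix}-K(Q-I)_c=\begin{pmatrix}\eta+s_j\mathsf i&\mathsf s\\-\mathsf s&1/\tau\end{pmatrix}+O(\kappa),$$

where $\mathsf s=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The inverses exist because all the matrices involved have positive definite symmetric part. A second Schur complement gives, uniformly in $s_j$,

$$G(X)[\mathbf e_j]=(\omega+s_j\mathsf i)^{-1}+O(\kappa).$$

Now $XX^\top=U^\top JJ^\top U$ for every $j$, so the upper left entries of these matrices average to $m$. Hence

$$m=\frac1n\sum_j\frac{\omega}{\omega^2+s_j^2}+O(\kappa).$$

Put $y_j=1/(s_j^2+\alpha)$. Then $1/(\omega^2+s_j^2)=y_j/(1+(\omega^2-\alpha)y_j)$. This is increasing and concave in $y_j$, because $\omega^2\ge\theta^2\ge\alpha$. Jensen's inequality, (2) and $\alpha\le\gamma/2$ yield

$$m\le\frac{\omega}{\omega^2+1+\gamma/2}+O(\kappa).\tag{B.5}$$

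*Step 3: continuity in $\eta$.* At $\eta=4$ we have $|a|\le1/4$. If $a>1/2$ at some grid point, then $|a-1/2|\le\kappa$ at some grid point. There (B.3) gives $m=1/2+O(\kappa)$. But (B.5) gives $m\le1/(2\sqrt{1+\gamma/2})+O(\kappa)$, a contradiction. So $a\le1/2$ on the whole grid.

Suppose that $m\ge\theta$ at a grid point $\eta\le\gamma\theta/20$. Then $\tau\le2$ by (B.4). From (B.4) and (B.5),

$$\frac{\tau}{1+\tau^2}\le\frac{\tau+\eta}{\tau^2+1+\gamma/2}+O(\kappa).$$

It follows that $\gamma\tau/2\le5\eta+O(\kappa)\le\gamma\theta/4+O(\kappa)$, which contradicts $\tau\ge\theta$. Thus $m<\theta$. Now (B.3) and $a\le1/2$ give $|a|\le2\theta^2+O(\kappa)\le\theta$. Passing from the grid to all $\eta$ costs at most $\kappa\le\theta$. □

### B.3 THEOREM 2

For $\delta>0$ define

$$W_\delta=\{w\in\mathbb R^n:\ \|w\|^2+\langle|w|,x^*\rangle\le n\delta^3\}.$$

**Lemma B.3.** *There are $\alpha_1,\delta_1\in(0,1)$ and $C_0$, depending only on $\gamma$ and $\Lambda$, with the following property. Suppose (2) holds with some $\alpha\le\alpha_1$ and $\mathcal I$ is $\Lambda$-tight. Then with high probability, for every scale $\delta=2^j\delta_0\le\delta_1$ with $j\ge0$, and every $z\in\mathcal Z$ with $P(z)\le n\delta^3$,*

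$$\sup_{w\in W_\delta}|\langle w,e\rangle|\le\frac{n\delta^3}{64}.$$

*Proof.* Here $C$ denotes constants that depend only on $\Lambda$. Let $\beta\le1/(4\Lambda)$ be a small constant, to be chosen in terms of $\Lambda$. Set

$$\theta=\beta^3,\quad \alpha_1=\min(\theta^2,\gamma/2),\quad \delta_1=\gamma\theta^{3/2}/20,\quad C_0=\max(C_1,\Lambda/\beta).$$

Fix a scale $\delta$, and put $k=n\delta$ and $\eta=\delta/\sqrt\theta$. Then $k\ge\log n$, and $\eta$ lies in the range of Lemma B.2.

The event in Lemma B.2 is invariant under conjugation. By conjugation invariance, we may therefore take $J=OJ_0O^\top$, where $J_0$ is a fixed matrix satisfying that lemma and $O$ is Haar. The failure probabilities below are exponentially small in $k$, so their sum over all scales tends to zero.

*Step 1: splitting the error.* Let $\Pi$ project onto the right singular vectors of $J$ with singular value at most $\eta$. Let $R$ be the pseudoinverse of $J(I-\Pi)$. Then $RJ=I-\Pi$, so

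$$e=2Rv+Rr+\zeta,\qquad \zeta=\Pi e.\tag{B.6}$$

The definition of $m$ gives

$$p:=\operatorname{rank}\Pi\le2n\eta m\le4\sqrt\theta\,k,\qquad \|R\|\le1/\eta,\qquad \|R\|_F^2\le2nm/\eta.$$

The matrices $R$ and $(J^\top J+\eta^2)^{-1}J^\top$ have common singular vectors. At a singular value $s$ of $J$, their coefficients differ by at most $\eta/(s^2+\eta^2)$. Hence $|\operatorname{tr}R|\le n(|a|+m)$.

Write $\mathsf N(X)=(|\operatorname{tr}X|+\sqrt k\|X\|_F+k\|X\|)/n$. We have shown that

$$\mathsf N(R)\le7\sqrt\theta,\qquad \mathsf N(\Pi)\le3k/n.\tag{B.7}$$

*Step 2: $W_\delta$ is generated by few supports.* Put $d_i=1+x_i^*/\delta$ and $d(S)=\sum_{i\in S}d_i$. By (3),

$$\sum_i\exp(-d_i)\le\Lambda k\sum_{j\ge1}j\exp(-j)\le\Lambda k.\tag{B.8}$$

So the number of sets with $d(S)\le3\Lambda k$ is at most

$$\exp(3\Lambda k)\prod_i\big(1+\exp(-d_i)\big)\le\exp(4\Lambda k).$$

Also by (3), we can fix a set $E$ of $\lceil\beta k/\Lambda\rceil$ indices and signs $\chi_i$ such that

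$$\chi_ie_i\le\beta\delta\qquad\text{for all }i\in E\text{ and all }z\in\mathcal Z.\tag{B.9}$$

Let $\mathcal S$ consist of $E$ and of all sets $S\cup\{j\}$ with $d(S)\le3\Lambda k$. This family has at most $\exp(Ck)$ members, each of size at most $Ck$. Call a vector an *atom* if it is supported on a member of $\mathcal S$ and has norm at most $\sqrt{3\Lambda k}\,\delta$.

Let $w\in W_\delta$. Applying Cauchy–Schwarz to the at most $\Lambda k$ coordinates with $x_i^*\le\delta$ gives

$$\sum_id_i|w_i|\le\sqrt{\Lambda k}\,\|w\|+\frac2\delta\langle|w|,x^*\rangle\le3\Lambda k\delta.$$

So the entries of $w$ that exceed $\delta$ in absolute value form an atom. The remaining entries form a point of the polytope

$$\Big\{y:\ \|y\|_\infty\le\delta,\ \ \sum_id_i|y_i|\le3\Lambda k\delta\Big\}.$$

A vertex of this polytope has at most one entry outside $\{0,\pm\delta\}$, and it satisfies $\|y\|^2\le\delta\|y\|_1\le3\Lambda k\delta^2$. It is therefore an atom. Thus $w/2$ is a convex combination of atoms.

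*Step 3: restricted bounds.* Take a $1/4$-net of the unit sphere on each support in $\mathcal S$. These nets have $\exp(Ck)$ points in total. Apply Lemma B.1 to all pairs of net points, with $t$ a large multiple of $k$.

Except with probability $C\exp(-k)$, every submatrix of $X\in\{R,\Pi\}$ whose row and column sets belong to $\mathcal S$ has norm at most $C\,\mathsf N(X)$. By (B.7), Step 2 and convexity, for all $w,w'\in W_\delta$,

$$|\langle w,Rw'\rangle|\le C\sqrt\theta\,k\delta^2,\qquad \|(Rw')_E\|\le C\sqrt{\theta k}\,\delta,\qquad \|\Pi w\|\le\frac{Ck\delta}{\sqrt n}.\tag{B.10}$$

*Step 4: the faces of the box control $\zeta$.* The range of $\Pi$ is a uniformly random subspace of dimension $p$. Represent it as the range of an $n\times p$ standard Gaussian matrix $\Gamma$. Let $\Gamma_E$ consist of the rows in $E$, multiplied by the signs $\chi_i$. Note that $p/|E|\le4\Lambda\sqrt\beta$.

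For a fixed unit vector $y$, we have $\|(\Gamma_Ey)_+\|\ge\sqrt{|E|}/2$, except with probability $\exp(-c|E|)$ for an absolute constant $c>0$. For small $\beta$, this holds simultaneously on a $1/12$-net of at most $25^p$ points. Moreover $\|\Gamma_E\|\le3\sqrt{|E|}$ and $\|\Gamma\|\le3\sqrt n$, except with probability exponentially small in $|E|$. It follows that $\|(\Gamma_Ey)_+\|\ge\sqrt{|E|}/4$ for all unit $y$. Hence every $\zeta$ in the range of $\Pi$ satisfies

$$\Big(\sum_{i\in E}(\chi_i\zeta_i)_+^2\Big)^{1/2}\ge\frac1{12}\sqrt{\frac{|E|}{n}}\,\|\zeta\|.\tag{B.11}$$

*Step 5: conclusion.* Suppose $P(z)\le n\delta^3=k\delta^2$. Then $v\in W_\delta$ and $\|r\|\le\sqrt k\,\delta/n$. Since $\delta\ge1/n$, we get $\|Rr\|\le\sqrt{\theta k}\,\delta$.

By (B.6), (B.9) and (B.10), the left side of (B.11) is at most $\beta\delta\sqrt{|E|}+C\sqrt{\theta k}\,\delta$. Therefore

$$\|\zeta\|\le C\big(\beta+\sqrt{\theta/\beta}\big)\sqrt n\,\delta\le C\beta\sqrt n\,\delta.$$

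For $w\in W_\delta$, we conclude from (B.6) and (B.10) that

$$|\langle w,e\rangle|\le2|\langle w,Rv\rangle|+\|w\|\|Rr\|+\|\Pi w\|\|\zeta\|\le C\beta k\delta^2.$$

Choose $\beta$ so that $C\beta\le1/64$. □

**Proof of Theorem 2.** Let $\alpha\le\alpha_1$ and $\rho^2=\delta_1^3/128$, and work on the event of Lemma B.3. Take $z\in\mathcal Z$ with $\|z-z^*\|\le\rho\sqrt n$. We claim that

$$|\langle v,e\rangle|\le\tfrac18\max(P,\varepsilon).\tag{B.12}$$

If $P\le n\delta^3$ for some scale $\delta$, take the smallest such scale. Then $n\delta^3\le\max(8P,\varepsilon)$, and Lemma B.3 with $w=v$ gives (B.12). Otherwise $P>n\delta_1^3/8$, and

$$|\langle v,e\rangle|\le\sqrt2\,\|z-z^*\|^2\le n\delta_1^3/64\le P/8.$$

Now combine (B.12) with (B.1). If $P<\varepsilon$, then $f<2\varepsilon$. If $P\ge\varepsilon$, then

$$\tfrac38P\le f\le\tfrac98P,\qquad \langle\nabla f,z-z^*\rangle\ge\tfrac34P\ge\tfrac23f.$$

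This proves the theorem. It also shows that, in the same ball,

$$f(z)\le2\varepsilon\quad\Longrightarrow\quad P(z)\le8\varepsilon=n(2\delta_0)^3.\tag{B.13}$$

□

### B.4 THEOREM 1

**Lemma B.4.** *Fix $\alpha>0$ and $N$. If (2) holds and $\|x^*\|\le\Lambda\sqrt n$, then with high probability*

$$\|x^{(N)}-x^*\|\le\Lambda\sqrt n\,\big[(1-\gamma/2)^N+3\sqrt\alpha/\gamma\big].$$

*Proof.* Let $T=\operatorname{diag}\big(s_j/(s_j^2+\alpha)\big)$, $w_j=|x^{(j)}|-|x^*|$ and $\Delta=\alpha(A^\top A+\alpha I)^{-1}x^*$. Then

$$x^{(j+1)}-x^*=VTU^\top w_j-\Delta.$$

The vector $\Delta$ does not depend on $U$. The matrix $\alpha^2(\Sigma^2+\alpha I)^{-2}$ has norm at most one and normalized trace at most $\alpha$. So Lemma B.1 gives $\|\Delta\|^2\le2\alpha\Lambda^2n$ with high probability.

Condition on $V$. Orthonormalize $w_0,\dots,w_{N-1}$ into $q_0,\dots,q_{N-1}$, using a fixed completion rule when a vector lies in the span of its predecessors. Each $q_j$ is determined by $U^\top q_0,\dots,U^\top q_{j-1}$. Given these, $U^\top q_j$ is uniform on the unit sphere of their orthogonal complement. Thus $(U^\top q_j)_{j<N}$ is a uniformly random orthonormal frame.

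We have $\frac1n\operatorname{tr}T^2\le1-\gamma$ and $\|T\|^2\le1/(4\alpha)$. Apply Lemma B.1 to $T^2$ and each pair of frame vectors. With high probability, for all $j<N$,

$$\|TU^\top w_j\|\le\big(\sqrt{1-\gamma}+o(1)\big)\|w_j\|\le(1-\gamma/2)\|x^{(j)}-x^*\|.$$

Summing the geometric series proves the lemma. □

**Proof of Theorem 1.** The radius $\rho$ does not depend on the choice of $\alpha\le\alpha_1$. Choose $\alpha\le\alpha_1$ and $N$ so that the bound in Lemma B.4 is at most $\rho\sqrt n/2$. Clipping and splitting into positive and negative parts do not increase the error. So the box layers start with $\|z-z^*\|\le\rho\sqrt n/2$.

*Part (a).* The linear part of $r$ has squared norm $2(1+\|A\|^2)$, so $\nabla f$ is $L$-Lipschitz. Put

$$\mathcal V(z)=\|z-z^*\|^2+\frac2Lf(z).$$

Initially $\langle u,v\rangle=0$, so $\mathcal V\le2\|z-z^*\|^2\le\rho^2n$. If $z^+$ is the next iterate, the optimality condition for the projection gives

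$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\frac2L\langle\nabla f(z),z-z^*\rangle-\frac2L\Big[\langle\nabla f(z),z^+-z\rangle+\frac L2\|z^+-z\|^2\Big].$$

The bracket is at least $f(z^+)-f(z)$. So Theorem 2 shows that each box layer applied inside the ball decreases $\mathcal V$ by at least $\varepsilon/L$. Since $f\ge0$ on $\mathcal Z$, induction shows that the iterates stay in the ball. The number of layers is at most $nL/\varepsilon\le n^3L$.

*Part (b).* Let $\delta=2\delta_0$, $k=n\delta$ and $d_i=1+x_i^*/\delta$. By (B.13), Lemma B.3 applies at this scale to the final error $e=\hat x-x^*$.

Let $B=\{i:|e_i|\ge\delta d_i/2\}$. If $B$ is nonempty, put $\lambda=\min(1,k/d(B))$. The vector with entries $\lambda\delta\operatorname{sgn}e_i$ on $B$, and zero elsewhere, lies in $W_\delta$. Hence

$$\frac{\lambda\,d(B)}2\le\frac\lambda\delta\sum_{i\in B}|e_i|\le\frac k{64}.$$

This forces $\lambda=1$. In all cases, then, $|B|\le k$ and $\sum_{i\in B}|e_i|\le k\delta$.

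Every wrong sign belongs to $\mathcal E=\{i:\hat x_i\le0\}$. On this set, $|e_i|=x_i^*+|\hat x_i|$. If $i\in\mathcal E\setminus B$, it follows that $x_i^*<\delta$ and $|\hat x_i|<\delta$. There are at most $\Lambda k$ such indices. Therefore

$$\sum_{i\in\mathcal E}\big(1+|\hat x_i|/\delta\big)\le2k+2\Lambda k\le4\Lambda k.$$

So $|\mathcal E|=O(\log n)$, and the second stage tries the set of wrong signs.

For $i\notin B$ we have $1+|\hat x_i|/\delta\ge d_i/2$. By (B.8), the number of sets tried is at most

$$\exp(8\Lambda k)\prod_i\Big(1+\exp\big(-2-2|\hat x_i|/\delta\big)\Big)\le\exp(8\Lambda k+k+\Lambda k)=n^{O(1)}.$$

This family is closed under taking subsets, so it can be listed in polynomial time.

It remains to check that $J$ is almost surely nonsingular. Condition (2) with $\alpha\le\gamma/2$ excludes $\Sigma=I$, so assume $s_1\ne1$. The polynomial $O\mapsto\det(\Sigma-O)$ is nonzero at both matrices $\operatorname{diag}(\pm1,-1,\dots,-1)$. These lie in different components of the orthogonal group, so the zero set has Haar measure zero. Thus the linear system with the correct signs returns $x^*$.

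*Part (c).* The bounds above give $x_i^*\le k\delta=O((\log n)^2/n)$ for every $i\in\mathcal E$. Under the hypothesis of (c), the set $\mathcal E$ is therefore empty for large $n$. □

### B.5 THEOREM 3

Write $x=x^*$ and $\xi=\operatorname{sgn}x$. Put

$$c_1=\frac{\sigma}{\sqrt{1+\sigma^2}},\quad c_2=\frac1{\sqrt{1+\sigma^2}},\quad Z=(c_1x,-c_2|x|),\quad G=[G_1,G_2],\quad Y=GZ.$$

The pair $(A,b)$ is a function of $(G,Y)$, so it suffices to bound $H(\xi\mid G,Y)$ from below. We write $\mathsf h$ for differential entropy. Implied constants may depend on $\sigma$ and on the constant $\lambda$ below.

*Step 1: an entropy identity.* Given $\xi$, we have $Y=(c_1G_1-c_2G_2\operatorname{diag}\xi)\,x$. This matrix has i.i.d. standard Gaussian entries. The expected logarithm of its absolute determinant is

$$\tfrac12\sum_{j=1}^n\mathbb E\log\chi_j^2=\tfrac n2\log(n/e)+O(\log n),$$

where $\chi_j^2$ is a chi-squared variable with $j$ degrees of freedom. Also $H(\xi)+\mathsf h(x\mid\xi)=\frac n2\log(2\pi e)$. Therefore

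$$H(\xi\mid G,Y)=H(\xi)+\mathsf h(Y\mid G,\xi)-\mathsf h(Y\mid G)=\tfrac n2\log(2\pi n)-\mathsf h(Y\mid G)+O(\log n).\tag{B.14}$$

*Step 2: trading equations for noisy observations.* Let $S_t=\sqrt t\,Z+\mathcal N(0,I_{2n})$, with independent noise, and write $I(x;S_t)=nI_1(t)$. Define

$$\Psi_j(t)=nI_1(t)+\mathsf h(Y_{\le j}\mid G,S_t)=\mathsf h(Y_{\le j}\mid G)+I(x;S_t\mid G,Y_{\le j}).$$

Let $M_j(t)\le n$ be the minimum mean squared error of $Z$ given $(G,Y_{\le j},S_t)$. It is nonincreasing in $t$. The derivative of mutual information in a Gaussian channel is half of this error (Guo et al., 2005), so $\Psi_j'=M_j/2$.

Row $j+1$ of $G$ is independent of $Z$ and of its estimate. Applying that row to the estimate predicts $Y_{j+1}$ with mean squared error $M_j(t)$. Hence, for any fixed $\lambda>0$,

$$\Psi_{j+1}(t)-\Psi_j(t)\le\tfrac12\log\big(2\pi eM_j(t)\big)\le\tfrac12\log\frac{2\pi n}\lambda+\frac\lambda{2n}M_j(t).$$

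Take $t_j=\lambda(1-j/n)+y$, where $y\in[0,n^{-1/2}]$. Since $\Psi_j(t_j)-\Psi_j(t_{j+1})\ge\frac\lambda{2n}M_j(t_j)$, we get

$$\Psi_{j+1}(t_{j+1})-\Psi_j(t_j)\le\tfrac12\log\frac{2\pi n}\lambda+\frac\lambda{2n}\big[M_j(t_{j+1})-M_j(t_j)\big].$$

Because $0\le M_j\le n$ and $t_j-t_{j+1}=\lambda/n$, the average of the bracket over $y$ is at most $\lambda\sqrt n$. Moreover $\Psi_n(t_n)\ge\mathsf h(Y\mid G)$ and $\Psi_0(t_0)\le nI_1(\lambda)+\sqrt n/2$. Sum over $j$, average over $y$, and use (B.14). This gives

$$H(\xi\mid G,Y)\ge n\big[\tfrac12\log\lambda-I_1(\lambda)\big]-O(\sqrt n).\tag{B.15}$$

*Step 3: the absolute value loses information.* Consider one coordinate $X\sim\mathcal N(0,1)$ and its two observations in $S_\lambda$. Given the first observation, $X\sim\mathcal N(\mu,\nu^2)$, where $\nu^2=1/(1+c_1^2\lambda)$ and $\mu\sim\mathcal N(0,1-\nu^2)$.

The conditional variance of $|X|$ is always at most $\nu^2$. On the event $|\mu|\le\nu/2$ it is at most $\nu^2(1+\frac14-\frac2\pi)\le\frac23\nu^2$. This event has probability at least $\nu/3$. So the mean conditional variance is at most $\nu^2(1-\nu/9)$. The chain rule and the Gaussian entropy bound now give

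$$I_1(\lambda)\le\tfrac12\log\nu^{-2}+\tfrac12\log\big(1+c_2^2\lambda\nu^2(1-\nu/9)\big)=\tfrac12\log\big(1+\lambda-c_2^2\lambda\nu/9\big).$$

Since $\lambda\nu\to\infty$ as $\lambda\to\infty$, a large constant $\lambda$ makes the bracket in (B.15) positive. This proves the entropy bound.

Finally, suppose a predictor has average error probability $\bar p$ over the coordinates. Fano's inequality and concavity give $H(\xi\mid A,b)\le nH_2(\bar p)$, where $H_2$ is the binary entropy. So $\bar p$ is bounded away from zero. □

### B.6 COROLLARY 4

The norm bound follows from the law of large numbers.

In case (a), let $\bar h$ be the right endpoint of the support. With high probability $\max_jx_j'\ge\bar h-\log n/n$, so $\bar h\le h_i\le\bar h+\log n/n$. Then $x^*\in\mathcal I$. For $t\ge2\log n/n$, every coordinate in $[\bar h-t/2,\bar h]$ lies within $t$ of a face.

In case (b), every coordinate with a given sign and $|x_i^*|\le t$ lies within $t$ of a face.

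In both cases, for $t$ between $2\log n/n$ and a small constant, the second count in (3) dominates a binomial variable with mean at least $cnt$. The first count is binomial with mean at most $Cnt$. Apply Chernoff's inequality at the points $t=2^j\log n/n$. The failure probabilities are at most $2\exp(-c'2^j\log n)$, and their sum tends to zero. Both counts are monotone in $t$, so (3) holds for a large enough constant $\Lambda$. □
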